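\documentclass[a4paper,11pt]{article}
\usepackage[margin=2.6cm]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\theoremstyle{definition}
\newtheorem{method}{Method}[section]
\newtheorem{exam}{Example}[section]
\newtheorem{rem}{Remark}[section]
\newcommand{\cmp}[1]{\langle #1\rangle}

\title{A short convergence proof of the relaxation accelerated two-sweep modulus-based matrix splitting iteration method for linear complementarity problems}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We give a short, self-contained proof of the convergence theorem of Li, Wang and Liu for their two-sweep method for linear complementarity problems with an $H_+$-matrix. One induction replaces the spectral analysis, and one identity replaces the four separate estimates. Unique solvability of the problem, a linear rate and a larger parameter range come out of the same argument. An example shows that one hypothesis is misprinted in the original statement and has to be read as in the original proof.
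\end{abstract}

\section{Introduction}
\label{sec:1}
Given $A\in\mathbb{R}^{n\times n}$ and $q\in\mathbb{R}^n$, the linear complementarity problem LCP$(q,A)$ asks for $z\in\mathbb{R}^n$ with
\begin{equation}\label{lcp}
z\ge 0,\qquad r:=Az+q\ge 0,\qquad z^Tr=0 .
\end{equation}
Quadratic programs, market equilibria and discretized obstacle problems all lead to this form \cite{Cottle}.

Modulus methods, which go back to van Bokhoven \cite{Bokhoven}, turn \eqref{lcp} into an equation in $x$ and $|x|$. Bai \cite{Bai} combined this idea with matrix splittings. W.~Li \cite{WLi} allowed two diagonal scalings, and Zheng and Yin \cite{ZhengYin} used two splittings. Wu and Li \cite{WuLi} introduced two-sweep methods, in which each step uses two earlier iterates; these were developed further in \cite{Peng,Ren}. See \cite{Review} for a recent survey.

Li, Wang and Liu \cite{LWL} proposed the relaxation accelerated two-sweep modulus-based matrix splitting (RATMMS) method. Their main result \cite[Theorem 4.1]{LWL} is its convergence for $H_+$-matrices, and theirs is the only earlier proof known to us. It starts from the unique solvability of \eqref{lcp} and bounds the error by a $2n\times 2n$ block matrix. The spectral radius of this matrix is controlled through a lemma on double splittings \cite{Shen}, a comparison theorem for $M$-matrices, the inequality $|X^{-1}|\le\cmp{X}^{-1}$, a diagonal scaling and a norm estimate of Hu \cite{Hu}. The resulting inequality between weighted row sums is then checked in four cases. For a one-sweep method, Sengar, Kumar and Deepmala \cite[Theorem 4.4, Corollary 4.2]{SKD} recently stated such an inequality as a convergence criterion. Their proof also goes through spectral radii, using regular splittings, the same inverse inequality and solvability for $P$-matrices.

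In this paper, convergence is deduced from the row sum inequality directly, and the inequality itself is read off from the single identity \eqref{identity}. The proof of the main theorem uses no block matrix, no spectral radius, no theorem on $M$-matrices and no solvability theorem. Its tools are classical. Inspecting a largest component is the usual argument for diagonally dominant matrices \cite{Varah}. Induction against a positive weight vector is standard for iterations with delays \cite{Baudet,Chazan}. Obtaining the solution from successive differences is Banach's argument, used for related iterations by Ahn \cite{Ahn} and by Li, Chen and Han \cite{LCH}. Our contribution is to reduce the theorem to these steps and to merge its cases into the one weaker condition \eqref{main}.

Section~\ref{sec:2} contains the notation and two elementary lemmas, and Section~\ref{sec:3} recalls the method. Section~\ref{sec:4} proves the main theorem, and then the companion theorem of \cite{LWL} on accelerated overrelaxation. Two examples follow in Section~\ref{sec:5}, and Section~\ref{sec:6} concludes.

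\section{Preliminaries}
\label{sec:2}
Inequalities, absolute values and positive parts $X_+=\max\{X,0\}$ are taken entrywise, and $e=(1,\dots,1)^T$. The diagonal part of a square matrix $X$ is $D_X$. Its comparison matrix $\cmp{X}$ has diagonal entries $|x_{ii}|$ and off-diagonal entries $-|x_{ij}|$. We call $X$ an $H_+$-matrix if its diagonal is positive and $\cmp{X}$ has a nonnegative inverse. A splitting $X=M-N$ is $H$-compatible if $\cmp{X}=\cmp{M}-|N|$.

Throughout, $\Omega_1$ and $\Omega_2$ are positive diagonal matrices and
\[
C=A\Omega_1 .
\]
If $A$ is an $H_+$-matrix, there is a vector $v>0$ with $\cmp{C}v>0$, for instance $v=\Omega_1^{-1}\cmp{A}^{-1}e$.

The first lemma is the modulus transformation, and the second is a weighted vector form of the estimates of Varah and Hu. We include both proofs.

\begin{lemma}[cf.\ \cite{Bai,WLi}]\label{lem:modulus}
The solutions of LCP$(q,A)$ are exactly the vectors $z=\Omega_1(|x|+x)$ for which
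\begin{equation}\label{fixed}
\Omega_2(|x|-x)=C(|x|+x)+q .
\end{equation}
\end{lemma}
\begin{proof}
The vectors $z=\Omega_1(|x|+x)$ and $r=\Omega_2(|x|-x)$ are nonnegative and have disjoint supports. Every such pair $(z,r)$ arises in this way, from $x=\frac12(\Omega_1^{-1}z-\Omega_2^{-1}r)$. Equation \eqref{fixed} says that $r=Az+q$.
\end{proof}

\begin{lemma}[cf.\ \cite{Hu,Varah}]\label{lem:max}
Let $P\in\mathbb{R}^{n\times n}$, $v>0$, $\cmp{P}v>0$ and $t\ge0$. Then $|Pu|\le t\cmp{P}v$ implies $|u|\le tv$. In particular, taking $t=0$, the matrix $P$ is nonsingular.
\end{lemma}
\begin{proof}
Let $s=\max_j|u_j|/v_j$ be attained at $i$. Then $s\le t$, because
\[
t(\cmp{P}v)_i\ge|(Pu)_i|\ge |p_{ii}|\,sv_i-\sum_{j\ne i}|p_{ij}|\,sv_j=s(\cmp{P}v)_i .\qedhere
\]
\end{proof}

\section{The relaxation accelerated two-sweep iteration method}
\label{sec:3}
Let $C=M_1-N_1=M_2-N_2$, let $\Omega_3$ be a nonnegative diagonal matrix, and let $\theta\ge0$. In \cite{LWL} the matrices $M_j,N_j$ are written $M_{\Omega_j},N_{\Omega_j}$.

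\begin{method}[\cite{LWL} RATMMS]\label{method}
Choose $x^{(0)},x^{(1)}\in\mathbb{R}^n$. For $k\ge1$, determine $x^{(k+1)}$ from
\begin{equation}\label{iter}
\begin{split}
(\Omega_3+\Omega_2+M_1)x^{(k+1)}={}&(\Omega_3+N_1)\bigl[\theta x^{(k)}+(1-\theta)x^{(k-1)}\bigr]\\
&+(\Omega_2-M_2)|x^{(k)}|+N_2|x^{(k-1)}|-q .
\end{split}
\end{equation}
The approximate solutions are $z^{(k)}=\Omega_1(|x^{(k)}|+x^{(k)})$.
\end{method}

We say that the method \emph{converges} if $\Omega_3+\Omega_2+M_1$ is nonsingular, LCP$(q,A)$ has exactly one solution $z^*$, and $z^{(k)}\to z^*$ for all $x^{(0)},x^{(1)}$.

\begin{rem}\label{rem:constant}
For a constant sequence $x^{(k)}=x$, equation \eqref{iter} becomes $(\Omega_2+C)x=(\Omega_2-C)|x|-q$, which is \eqref{fixed}.
\end{rem}

\begin{rem}\label{rem:aor}
Write $C=D-L-U$, with $D=D_C$ and with $L$ and $U$ strictly lower and strictly upper triangular. The accelerated overrelaxation version (RATMAOR) uses
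\[
M_1=\tfrac1\alpha(D-\beta L),\quad N_1=\tfrac1\alpha\bigl[(1-\alpha)D+(\alpha-\beta)L+\alpha U\bigr],\quad M_2=D-U,\quad N_2=L .
\]
The case $\alpha=\beta$ is called RATMSOR.
\end{rem}

\section{Convergence analysis}
\label{sec:4}
Put $\tau=(\theta-1)_+$, so that $\theta+|1-\theta|=1+2\tau$, and
\[
P=\Omega_3+\Omega_2+M_1,\qquad R=\Omega_3+|N_1|,\qquad Q=(1+2\tau)R+|\Omega_2-M_2|+|N_2| .
\]

\begin{lemma}\label{lem:conv}
If $Qv<\cmp{P}v$ for some $v>0$, then Method~\ref{method} converges.
\end{lemma}
\begin{proof}
Since $\cmp{P}v>Qv\ge0$, Lemma~\ref{lem:max} applies and $P$ is nonsingular. Choose $\lambda\in(0,1)$ with $Qv\le\lambda^2\cmp{P}v$. Let $d^{(k)}=x^{(k)}-y^{(k)}$ be the difference of any two sequences satisfying \eqref{iter}, and choose $c\ge 0$ so that
\begin{equation}\label{decay}
|d^{(k)}|\le c\lambda^kv
\end{equation}
for $k=0,1$. If \eqref{decay} holds at $k-1$ and $k$, then subtracting the two recurrences and using $\bigl||a|-|b|\bigr|\le|a-b|$ gives
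\begin{align*}
|Pd^{(k+1)}|&\le R\bigl(\theta|d^{(k)}|+|1-\theta|\,|d^{(k-1)}|\bigr)+|\Omega_2-M_2|\,|d^{(k)}|+|N_2|\,|d^{(k-1)}|\\
&\le c\lambda^{k-1}Qv\le c\lambda^{k+1}\cmp{P}v .
\end{align*}
By Lemma~\ref{lem:max}, \eqref{decay} holds at $k+1$, and hence for all $k$.

Taking $y^{(k)}=x^{(k+1)}$ shows that $\sum_k|x^{(k+1)}-x^{(k)}|$ is finite, so $x^{(k)}$ has a limit $x^*$. By Remark~\ref{rem:constant}, $x^*$ solves \eqref{fixed}. Taking $y^{(k)}$ constantly equal to any solution of \eqref{fixed} shows that this solution is $x^*$. By Lemma~\ref{lem:modulus}, $\lim z^{(k)}=\Omega_1(|x^*|+x^*)$ is the unique solution of LCP$(q,A)$.
\end{proof}

\begin{theorem}\label{thm:main}
Let $A$ be an $H_+$-matrix, let $C=M_1-N_1=M_2-N_2$ be $H$-compatible splittings, and put $\Delta=(D_{M_2}-\Omega_2)_+$. Method~\ref{method} converges if, for some $v>0$,
\begin{equation}\label{main}
\tau Rv<(\cmp{C}-\Delta)v .
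\end{equation}
In particular, take any $v>0$ with $\cmp{C}v>0$, and consider the conditions
\[
\text{\rm(a)}\ \ \Omega_2\ge D_{M_2},\qquad\quad
\text{\rm(b)}\ \ \tfrac12\bigl(|M_2|+|N_2|-\cmp{C}\bigr)v<\Omega_2v<D_{M_2}v .
\]
Then the method converges in each of the following cases:
\begin{enumerate}
\item[(i)] $0\le\theta\le1$, and {\rm(a)} or {\rm(b)} holds;
\item[(ii)] $1<\theta<\delta^{(1)}$ and {\rm(a)} holds, or $1<\theta<\delta^{(2)}$ and {\rm(b)} holds.
\end{enumerate}
Here, with a quotient read as $+\infty$ if its denominator vanishes,
\[
\delta^{(1)}=1+\min_i\frac{(\cmp{C}v)_i}{(Rv)_i},\qquad
\delta^{(2)}=1+\min_i\frac{[(2\Omega_2+\cmp{C}-|M_2|-|N_2|)v]_i}{2(Rv)_i}.
\]
\end{theorem}
\begin{proof}
In either splitting the diagonal entries satisfy $m_{ii}-n_{ii}=|m_{ii}|-|n_{ii}|=c_{ii}>0$. Thus $m_{ii}>n_{ii}>-|m_{ii}|$, which forces $m_{ii}>0$. Compatibility and the formula $|a-b|=a-b+2(b-a)_+$, applied on the diagonal, now give
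\begin{align*}
\cmp{P}&=\Omega_2+\Omega_3+\cmp{M_1}=\Omega_2+R+\cmp{C},\\
|\Omega_2-M_2|+|N_2|&=\Omega_2-\cmp{M_2}+2\Delta+|N_2|=\Omega_2-\cmp{C}+2\Delta .
\end{align*}
Therefore
\begin{equation}\label{identity}
\cmp{P}-Q=2\bigl(\cmp{C}-\Delta-\tau R\bigr),
\end{equation}
so \eqref{main} is exactly the hypothesis of Lemma~\ref{lem:conv}.

It remains to read off (i) and (ii). Under (a), $\Delta=0$. Under (b), $\Delta=D_{M_2}-\Omega_2$, and $|M_2|+|N_2|=2D_{M_2}-\cmp{C}$ gives $2(\cmp{C}-\Delta)=2\Omega_2+\cmp{C}-|M_2|-|N_2|$. In both cases the right-hand side of \eqref{main} is positive. Hence \eqref{main} holds for $\theta\le1$, and for $\theta>1$ it says $\theta<\delta^{(1)}$ or $\theta<\delta^{(2)}$, respectively.
\end{proof}

\begin{rem}\label{rem:source}
Cases (i) and (ii) are \cite[Theorem 4.1]{LWL}, with $v=Ve$ for the scaling matrix $V$ used there, and with $\theta=0$ and singular $\Omega_3$ also allowed. We have corrected three misprints, in each instance following the proof in \cite{LWL}. In (i), the mutually exclusive conditions (a) and (b) are joined there by ``and''. In (ii), $\omega$ is printed for $\theta$, and $\Omega_2e\ge D_Ce$ is printed for (a). The last two conditions agree if $N_2$ has zero diagonal, as in Remark~\ref{rem:aor}. In general the printed one does not ensure convergence; see Example~\ref{ex:counter}.
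\end{rem}

\begin{rem}\label{rem:rate}
Taking $y^{(k)}=x^*$ in \eqref{decay} gives $|z^{(k)}-z^*|\le2c\lambda^k\Omega_1v$ for every $\lambda\in(0,1)$ with $\lambda^2\ge\max_i(Qv)_i/(\cmp{P}v)_i$.
\end{rem}

The first splitting of the RATMAOR method need not be $H$-compatible, but Lemma~\ref{lem:conv} does not require this. It therefore also yields the second theorem of \cite{LWL}, again from one estimate.

\begin{theorem}\label{thm:aor}
Let $A$ be an $H_+$-matrix, $\alpha>0$, $\beta\ge0$ and $m=\max\{\alpha,\beta\}$. Let $\rho$ be the spectral radius of $J=D^{-1}(|L|+|U|)$. The RATMAOR method converges if, for some real $\sigma$,
\begin{equation}\label{aor}
\min\{D,\,2\Omega_2-D\}-2\tau\Omega_3\ge\sigma D,\qquad
(1+2\tau)|1-\alpha|+2(1+\tau)m\rho<1+\sigma\alpha ,
\end{equation}
where the minimum is entrywise. In particular, it converges in each of the following cases:
\begin{enumerate}
\item[(i)] $\theta\le1$, $\Omega_2\ge\frac12D$ and $2m\rho<\alpha<2-2m\rho$;
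\item[(ii)] $\theta\le1$, $\Omega_2\ge D$ and $m\rho<\min\{1,\alpha\}$;
\item[(iii)] $\theta>1$, $\Omega_2\ge\frac12D+(\theta-1)\Omega_3$, $2(\theta-1)\Omega_3\le D$ and
\[
2(\theta m\rho+\theta-1)<(2\theta-1)\alpha<2\theta(1-m\rho).
\]
\end{enumerate}
\end{theorem}
\begin{proof}
Choose $\rho'>\rho$ for which the second inequality in \eqref{aor} still holds. The vector $v=\sum_{j\ge0}(J/\rho')^je$ is positive, and $Jv=\rho'(v-e)\le\rho'v$. By Remark~\ref{rem:aor},
\begin{align*}
\alpha(\cmp{P}-Q)={}&\alpha\bigl(\Omega_2-|\Omega_2-D|-2\tau\Omega_3\bigr)+\bigl[1-(1+2\tau)|1-\alpha|\bigr]D\\
&-\bigl[2m+2\tau|\alpha-\beta|\bigr]|L|-2(1+\tau)\alpha|U| ,
\end{align*}
where we used $\alpha+\beta+|\alpha-\beta|=2m$. Now $\Omega_2-|\Omega_2-D|=\min\{D,2\Omega_2-D\}$, and both $|\alpha-\beta|$ and $\alpha$ are at most $m$. Hence
\[
\alpha(\cmp{P}-Q)v\ge\bigl[\sigma\alpha+1-(1+2\tau)|1-\alpha|-2(1+\tau)m\rho'\bigr]Dv>0,
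\]
and Lemma~\ref{lem:conv} applies. Cases (i) and (iii) are \eqref{aor} with $\sigma=0$. Case (ii) is \eqref{aor} with $\sigma=1$ and $\tau=0$, since $1+\alpha-|1-\alpha|=2\min\{1,\alpha\}$.
\end{proof}

\begin{rem}
For $\beta\le\alpha$, putting $m=\alpha$ in (i), (ii), (iii) and solving for $\alpha$ gives conditions (1)(i), (1)(iii), (2)(i) of \cite[Theorem 4.2]{LWL}, where $\omega$ again stands for $\theta$. This includes the corollary there on RATMSOR. For $\beta\ge\alpha$, putting $m=\beta$ gives the remaining conditions (1)(ii), (1)(iv), (2)(ii).
\end{rem}

\section{Numerical examples}
\label{sec:5}
Both examples are computed exactly. The first justifies the last correction in Remark~\ref{rem:source}, and the second shows that \eqref{main} enlarges the parameter range.

\begin{exam}\label{ex:counter}
Let $n=1$, $A=\Omega_1=\Omega_2=\Omega_3=1$ and $q=-4$, so that $z^*=4$. Take
\[
M_1=1,\quad N_1=0,\quad M_2=\tfrac72,\quad N_2=\tfrac52,\quad\theta=\tfrac32 .
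\]
Both splittings are $H$-compatible, $\Omega_2\ge D_C$, and $1<\theta<\delta^{(1)}=2$. For positive iterates, \eqref{iter} reads
\[
3x^{(k+1)}=-x^{(k)}+2x^{(k-1)}+4 .
\]
The sequence $1,3,1,3,\dots$ satisfies it, and then $z^{(k)}$ alternates between $2$ and $6$. So (a) cannot be replaced by $\Omega_2\ge D_C$ in Theorem~\ref{thm:main}(ii).
\end{exam}

\begin{exam}
Use the splittings of Remark~\ref{rem:aor} with $\alpha=\beta=1$, and let
\[
A=\begin{pmatrix}4&-1\\-1&4\end{pmatrix},\qquad\Omega_1=\Omega_3=I,\qquad\Omega_2=\begin{pmatrix}3/2&0\\0&5\end{pmatrix}.
\]
The diagonal entries of $\Omega_2$ lie on both sides of those of $D_{M_2}=4I$, and $\Omega_2\ge\frac12D$ fails. Thus neither theorem of \cite{LWL} applies. For $v=e$ we have $Rv=(2,1)^T$ and $(\cmp{C}-\Delta)v=(\frac12,3)^T$, so \eqref{main} gives convergence for all $q$ and all $0\le\theta<\frac54$. If $\theta\le1$, then $Qv=(\frac{11}2,3)^T$ and $\cmp{P}v=(\frac{13}2,9)^T$, and Remark~\ref{rem:rate} applies with $\lambda^2=\frac{11}{13}$.
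\end{exam}

\section{Conclusions}
\label{sec:6}
The convergence theorem for the RATMMS method follows from the induction \eqref{decay} and the identity \eqref{identity}. The same steps show that the iteration is well defined and that the problem is uniquely solvable, and they bound the rate. Conditions \eqref{main} and \eqref{aor} are sufficient conditions. Since they ignore cancellation between the terms of \eqref{iter}, they are not meant to identify the fastest parameters.

\end{document}
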